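Claude

*Autonomous unpublished manuscript*

*Article*

# Outliers inside Mini-Batches: Sharp Breakdown Exponents for Optimization from Averaged Gradients under Huber Contamination

**Abstract:** Optimizers such as HyAdamC protect their momentum by discounting unusual mini-batch gradients. However, corruption often affects single examples, and then almost every large mini-batch contains outliers. In this paper, we determine how many mini-batches any optimizer needs to limit their influence. Example gradients are independent, and each comes from an arbitrary outlier law with probability $\varepsilon\le2/5$. Clean gradients have covariance at most $\sigma^2I$ in dimension $d$, and only unweighted averages of $B$ examples are observed.

When $\varepsilon B$ exceeds a constant, finite worst-case error becomes possible at $(1-2\varepsilon)^{-2B}$ batches, up to a factor polynomial in $\varepsilon B$ and $\log d$. When $\varepsilon\to0$, $\varepsilon B\to\infty$ and $\log(Bd)=o(\varepsilon B)$, this is $e^{(4+o(1))\varepsilon B}$, essentially the fourth power of the waiting time for a clean batch. In that regime, alternating the sizes $B$ and $B+1$ lowers the exponent from 4 to 2, and no adaptive schedule with sizes at least $B$ does better. At either exponent, the minimax error drops from infinity to $\Theta(\sigma\sqrt\varepsilon)$, which is optimal even with access to every example. We also find the minimax error, up to constants, for scalar gradients bounded by $R\ge\sigma/\sqrt\varepsilon$ when $\varepsilon B$ is large and at most $e^{\varepsilon B/32}$ batches are observed. We do not claim that our estimators are computationally efficient.

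**Keywords:** stochastic optimization; outlier gradients; mini-batch; breakdown point; characteristic function; minimax lower bound

## 1. Introduction

Neural networks are trained with gradients averaged over mini-batches, and many defenses against outliers act on these averages. For example, HyAdamC [1] adopts the Student-t momentum of TAdam [2], which gives less weight to a gradient far from the current momentum. Centered clipping [3] has a similar purpose. In secure aggregation [4], averages are all that the optimizer is allowed to see.

Nevertheless, a wrong label or a faulty measurement belongs to one example. If 5% of the examples are corrupted, only about 0.14% of the batches of size 128 are clean. The question behind these methods is therefore whether any rule can remove outliers after they have been averaged with clean examples.

Two answers suggest themselves. First, one might expect that most batches must be clean, which requires $\varepsilon B<\log2$. Second, one might expect that it is enough to wait for some clean batches, which takes about $e^{\varepsilon B}$ steps. Both answers are wrong.

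Write $\lambda=\varepsilon B$, and let $T$ be the number of batches. For independent contamination with $\varepsilon\le2/5$, and for $\lambda$ above an absolute constant, our contributions are as follows.

- First, with a fixed batch size, every method has infinite worst-case error if $T\le\lambda^{-C}(1-2\varepsilon)^{-2B}$ (Theorem 4).
- Second, $C(\lambda+\log d)(1-2\varepsilon)^{-2B}$ batches give a finite error, uniformly over all outlier laws. With a further factor $de^{\gamma\lambda}$, for any fixed $\gamma>0$, the error is $O(\sigma\sqrt\varepsilon)$ (Theorem 1).
- Third, as $\varepsilon\to0$ with $\log(Bd)=o(\lambda)$, using two consecutive batch sizes halves the exponent. This is optimal among all adaptive schedules with sizes at least $B$ (Theorems 2 and 5).
- Fourth, for scalar gradients bounded by $R\ge\sigma/\sqrt\varepsilon$ and $2\le T\le e^{\lambda/32}$, the minimax error has order $\sigma\sqrt\varepsilon+\varepsilon R\min\{1,\log\lambda/\log T\}$ (Theorems 3 and 6).

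Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 presents the estimator and its guarantees. Section 5 proves the lower bounds. Section 6 compares the two, and Section 7 concludes.

## 2. Preliminaries

Fix the weights of the network. Following Huber [5], the gradient of one example has the law

$$P=(1-\varepsilon)D+\varepsilon Q,\qquad 0<\varepsilon\le2/5. \tag{1}$$

Here, $D$ has mean $\mu\in\mathbb R^d$ and covariance at most $\sigma^2I$, while $Q$ is arbitrary. We call $(D,Q)$ a *model* and $\mu$ its *clean mean*.

A procedure requests $T$ batches. For a batch of size $n$, it receives the sum of $n$ fresh independent draws from $P$, which is equivalent to their average. It knows $\varepsilon$ and $\sigma$, and it has unlimited memory, time and randomness.

Let $\mathrm{Err}_{\rm fix}(T)$ be the infimum of the radii $r$ for which some procedure using only the size $B$ achieves $\Pr(\|\hat\mu-\mu\|\le r)\ge2/3$ in every model. Define $\mathrm{Err}_{\rm var}(T)$ in the same way, allowing any adaptively chosen sizes $n\ge B$.

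Lower bounds on these errors apply to optimizers. Consider the example loss

$$\tfrac12\|w\|^2-\langle x,w\rangle,\qquad x\sim P. \tag{2}$$

The batch mean of $x$ determines the entire mini-batch loss function, and the clean excess loss is $\frac12\|w-\mu\|^2$. Thus, an optimizer is a procedure in our sense, wherever it evaluates losses, gradients or Hessians.

Some error is unavoidable even when all examples are visible. With $x=\sigma/\sqrt\varepsilon$, the law $P=(1-\varepsilon)\delta_0+\varepsilon\delta_x$ arises both from $(\delta_0,\delta_x)$ and from $(P,P)$. Hence

$$\mathrm{Err}_{\rm fix}(T)\ge \mathrm{Err}_{\rm var}(T)\ge\sigma\sqrt\varepsilon/2. \tag{3}$$

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

If $f(t)=\int e^{itx}\,d\nu(x)$ for a finite complex measure $\nu$, let $\|f\|_{\mathcal A}$ be the total variation of $\nu$. This is a Banach algebra norm. It dominates the supremum norm and is invariant under conjugation and affine changes of $t$. If a $K$-Lipschitz function $f$ is supported on an interval of length $s$, then

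$$\|f\|_{\mathcal A}\le CKs. \tag{4}$$

For $s=1$, this follows from the Cauchy–Schwarz inequality and Plancherel's theorem. The general case follows by scaling. Finally, $\Pi$ denotes the trapezoid function that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

## 3. Related Work

### 3.1. Robust Optimization Methods

The regret bound stated for HyAdamC [1] concerns the observed losses, so it does not measure recovery of a clean objective. With access to individual examples, gradient error $O(\sigma\sqrt\varepsilon)$ is attainable [6,7].

Bucketing [8] and median-of-means [9] first form averages, but they choose groups small enough that most are clean. Any guarantee that treats contaminated batches as arbitrary needs $(1-\varepsilon)^B>1/2$. Beyond that point, list decoding [10] gives candidates without identifying the right one. Learning from untrusted batches [11] is a different problem, in which whole batches are corrupted and their members are visible.

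### 3.2. Fourier Methods for Sums

The closest statistical problems are decompounding [12,13] and inference for discretely observed Lévy processes [14,15]. Neumann and Reiß [14] use minimum distance between characteristic functions, and Gugushvili [15] estimates the drift. Kotekal and Gao [16] use characteristic functions for location estimation under mean-shift contamination.

The risk bounds in [13–15] assume moments or smoothness of the jump law and do not determine the optimal dependence on a growing jump intensity. The standard lower bound $e^{-2\lambda}$ on the modulus of a compound Poisson characteristic function already suggests the exponent 4. To our knowledge, its necessity, its sufficiency for unrestricted outliers, and its reduction by varying the batch size are new.

### 3.3. Ideas Used in the Proofs

The interpretation of a lattice drift as a winding number appears in the theory of quasi-infinitely divisible laws [17]. Lemma 2 adapts the conjugate-function method of Zygmund and of Helson and Szegő; see [18]. Section 4.4 is related to deconvolution with an estimated error law [19]. Section 5.4 uses the duality between moment matching and polynomial approximation [20].

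## 4. Proposed Method

### 4.1. Introduction

We first take $d=1$. If $\varphi$ is the characteristic function of $P$, then a batch sum has characteristic function $\varphi^n$. Our method fits this function in the norm

$$\|f\|_q=\Big(\frac1{2\omega}\int_{-\omega}^{\omega}|f(t)|^q\,dt\Big)^{1/q}.$$

We avoid the supremum norm because its sampling error cannot be controlled uniformly over $Q$.

> **Algorithm 1: Fitting the law of the batch sums**
>
> **Input:** a set $\mathcal N$ of one or two batch sizes, $\omega>0$, $q\ge2$, $T\ge2$.
>
> 1. For each $n\in\mathcal N$, draw $\lfloor T/|\mathcal N|\rfloor$ sums and form their empirical characteristic function $\hat\varphi_n$.
> 2. Call a model *feasible* if $\|\varphi^n-\hat\varphi_n\|_q<\eta:=C_1\sqrt{q/T}$ for every $n\in\mathcal N$.
> 3. Return the infimum of the clean means of the feasible models, or 0 if this is not finite.

**Lemma 1.** *For a suitable absolute $C_1$, the true model is feasible with probability at least $1-2e^{-q}$.*

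**Proof.** Hoeffding's inequality, applied to real and imaginary parts, gives $\mathbb E|\hat\varphi_n(t)-\varphi(t)^n|^q\le(C\sqrt{q/T})^q$ for each $t$. Integrate over $t$ and apply Markov's inequality. □

Accordingly, it suffices to bound $\Delta=\mu_1-\mu_0$ for any two models satisfying

$$\|\varphi_0^n-\varphi_1^n\|_q<2\eta\qquad(n\in\mathcal N). \tag{5}$$

Let $\hat D_j$ and $\hat Q_j$ be the characteristic functions of $D_j$ and $Q_j$ after subtracting $\mu_j$. Then

$$\varphi_j(t)=e^{i\mu_jt}\big((1-\varepsilon)\hat D_j(t)+\varepsilon\hat Q_j(t)\big),\qquad |\hat D_j(t)-1|\le\frac{\sigma^2t^2}2,\qquad |\hat D_j'(t)|\le\sigma^2|t|. \tag{6}$$

For $d>1$, run the scalar method on the projections of the same sums along a $1/2$-net of the unit sphere with at most $5^d$ points. Choose $\hat\mu$ to minimize its largest discrepancy from these estimates. A union bound replaces the failure probability $\delta$ by $\delta/5^d$, and the error grows by a factor of at most 4. Using the coordinate directions instead replaces $\delta$ by $\delta/d$ and multiplies the error by $\sqrt d$.

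### 4.2. Rigidity of the Phase

The phase of $\varphi^B$ contains the linear term $B\mu t$, but it is observed only modulo $2\pi$. Moreover, large outliers can make it oscillate arbitrarily fast. The following lemma shows that such oscillations cannot conceal a large linear term.

**Lemma 2.** *Let $\Lambda\ge1$, and let $a$ be real-valued with $\|a\|_{\mathcal A}\le\Lambda$. If $\beta\in\mathbb R$ and a bounded interval $I$ satisfy $|\beta||I|\ge40\Lambda$, then*

$$\big|\{t\in I:\operatorname{dist}(\beta t+a(t),2\pi\mathbb Z)>\pi/6\}\big|\ge e^{-C\Lambda}|I|.$$

**Proof.** Divide $I$ into intervals $J$ with $40\Lambda\le|\beta||J|\le80\Lambda$, and treat each separately. After an affine change of variable, $J=[-1,1]$ and the phase is $\beta t+b+a(t)$ modulo $2\pi$, where $20\Lambda\le|\beta|\le40\Lambda$ and $|b|\le\pi$. Put

$$f(t)=\beta t\,\Pi(t)+b+a(t),\qquad E=\{t\in\mathbb R:\operatorname{dist}(f(t),2\pi\mathbb Z)>\pi/6\}.$$

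By (4), $\|f\|_{\mathcal A}\le L:=C\Lambda$.

Extend bounded functions harmonically to the upper half-plane. Choose an absolute $y_0>0$ such that, for $y\le y_0$, the extension of $t\Pi(t)$ at $\pm\frac12+iy$ is within $\frac14$ of $\pm\frac12$. Let $y=\min\{y_0,e^{-4L}/16\}$. It suffices to prove that $|E\cap[-1,1]|>y^2$, so suppose otherwise.

The values $f(\pm\frac12+iy)$ differ by at least $|\beta|/2-2\Lambda>2\pi$. Hence there is a point $z=x+iy$ with $|x|\le\frac12$ and

$$f(z)\in\pi+2\pi\mathbb Z. \tag{7}$$

The harmonic measure $m_z$ has density $y/[\pi((t-x)^2+y^2)]$. Therefore

$$m_z(E)\le y/\pi+4y/\pi<2y.$$

Define $g=0$ on $E$. Outside $E$, let $g$ be $f$ minus the nearest multiple of $2\pi$. Thus $|g|\le\pi/6$. Let $\tilde f$ and $\tilde g$ be the harmonic conjugates that vanish at $z$.

If $f$ is the transform of $\nu$, then its extension is the real part of $\nu(\{0\})+2\int_{s>0}e^{is\zeta}\,d\nu(s)$. This analytic function of $\zeta$ has modulus at most $L$, so $|\tilde f|\le2L$.

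Next, $\Psi=e^{\tilde g-ig}$ is analytic and satisfies $|\Psi|^2\le2\operatorname{Re}\Psi^2$. Map the half-plane conformally to the disc, sending $z$ to 0. Every circular mean of $|\Psi|^2$ is then at most $2\operatorname{Re}\Psi^2(z)\le2$. Consequently,

$$\Theta=e^{if-\tilde f}\,\Psi$$

belongs to the Hardy space $H^2$, and $\int|\Theta|^2\,dm_z\le2e^{4L}$.

Outside $E$ we have $f-g\in2\pi\mathbb Z$, so the boundary values of $\Theta$ are nonnegative almost everywhere there. The mean value property and the Cauchy–Schwarz inequality give

$$\cos(f(z)-g(z))=\int\operatorname{Re}\Theta\,dm_z\ge-\sqrt{2y}\,\sqrt2\,e^{2L}\ge-\tfrac12.$$

By (7), the left side is at most $-\cos(\pi/6)$. This is a contradiction. □

### 4.3. Estimation with One Batch Size

Near the origin, the outliers cannot reduce $|\varphi|$ much below $1-2\varepsilon$. Lemma 2 supplies an exponentially small set of frequencies on which two models must disagree. Taking $q\ge\lambda$ compensates for the size of this set.

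**Theorem 1.** *Let $\sigma>0$, $\lambda\ge1$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. If*

$$T\ge C\big(\lambda+d+\log(1/\delta)\big)\,e^{\gamma\lambda}(1-2\varepsilon)^{-2B}, \tag{8}$$

*then $T$ batches of size $B$ give $\|\hat\mu-\mu\|\le C\sigma\sqrt{\varepsilon/\gamma}$ with probability at least $1-\delta$, in every model. The term $d$ in (8) may be replaced by $\log d$ at the cost of a factor $\sqrt d$ in the error.*

**Proof.** By Section 4.1 and scaling, take $d=\sigma=1$. Use $\mathcal N=\{B\}$, $q=2+\lambda+\log(2/\delta)$ and $\omega=c_0\sqrt{\gamma\varepsilon}$, with $c_0$ small. On $[-\omega,\omega]$,

$$\varphi_j=(1-\varepsilon)e^{i\mu_jt}(1+\zeta_j),\qquad \zeta_j=\frac{\varepsilon}{1-\varepsilon}\hat Q_j+(\hat D_j-1)\Pi(t/\omega).$$

Equations (4) and (6) give

$$\|\zeta_j\|_{\mathcal A}\le\tfrac53\varepsilon+C\omega^2\le\min\{2\varepsilon,3/4\}.$$

The power series of the logarithm then gives $\|\log(1+\zeta_j)\|_{\mathcal A}\le8\varepsilon$. Hence $\varphi_1^B/\varphi_0^B$ has argument $B\Delta t+a(t)$ on $[-\omega,\omega]$, where $a$ is real and $\|a\|_{\mathcal A}\le16\lambda$. On the same interval,

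$$|\varphi_0|^B\ge(1-2\varepsilon-\omega^2/2)^B\ge m:=(1-2\varepsilon)^Be^{-\gamma\lambda/2}.$$

Suppose that $|\Delta|\ge320\varepsilon/\omega$. By Lemma 2, the argument is more than $\pi/6$ from $2\pi\mathbb Z$ on a set of relative measure at least $e^{-C\lambda}$. There, $|\varphi_1^B/\varphi_0^B-1|\ge1/2$. Thus

$$\|\varphi_1^B-\varphi_0^B\|_q\ge\tfrac12me^{-C\lambda/q}\ge cm.$$

Under (8), this contradicts (5). Therefore $|\Delta|<320\varepsilon/\omega\le C\sqrt{\varepsilon/\gamma}$. □

Taking $\gamma=1/\lambda$ shows that $C(\lambda+\log d)(1-2\varepsilon)^{-2B}$ batches suffice for finite error.

### 4.4. Estimation with Two Batch Sizes

With the sizes $B$ and $B+1$, we can recover $\varphi$ as a ratio wherever $|\varphi|^B$ is large enough. The outliers must then suppress $|\varphi|$ at almost all frequencies, and they cannot do this much beyond the level $1-\varepsilon$.

**Theorem 2.** *Let $\sigma>0$, $\gamma\in(0,1]$, $\varepsilon\le c\gamma$ and $\delta\in(0,1)$. If*

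$$T\ge C\big(d+\log(1/\delta)\big)\,\varepsilon^{-3}e^{(2+\gamma)\lambda}, \tag{9}$$

*then $T$ batches alternating between the sizes $B$ and $B+1$ give $\|\hat\mu-\mu\|\le C\gamma^{-3/2}\sigma\sqrt\varepsilon$ with probability at least $1-\delta$, in every model.*

**Proof.** Take $d=\sigma=1$, $\mathcal N=\{B,B+1\}$, $q=2+\log(2/\delta)$ and $\omega=\sqrt{\gamma\varepsilon}/2$.

The triangular probability density on $[-\omega,\omega]$ has a nonnegative Fourier transform. Hence the mean of $\operatorname{Re}\hat Q_0$ under this density is nonnegative. Since $\operatorname{Re}\hat Q_0\le1$, the set

$$A=\{t\in[-\omega,\omega]:\operatorname{Re}\hat Q_0(t)\ge-\gamma/8\}$$

has triangular probability at least $\gamma/9$. Its relative length is therefore at least $\gamma/18$. On $A$, Equation (6) and $\varepsilon\le c\gamma$ give

$$|\varphi_0|^B\ge\big(1-\varepsilon(1+\gamma/4)\big)^B\ge e^{-(1+\gamma/2)\lambda}.$$

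Also, $|\varphi_j-e^{i\mu_jt}|\le3\varepsilon$ on $[-\omega,\omega]$. Thus $|\varphi_0-\varphi_1|\ge\varepsilon$ unless $|e^{i\Delta t}-1|\le7\varepsilon$. The exceptional set has relative length at most $C\varepsilon(1+1/(|\Delta|\omega))$.

Suppose that $|\Delta|\ge K\varepsilon/(\gamma\omega)$ for a large absolute $K$. Then this relative length is at most $\gamma/36$. On the rest of $A$, the identity

$$\varphi_0^B(\varphi_0-\varphi_1)=(\varphi_0^{B+1}-\varphi_1^{B+1})-\varphi_1(\varphi_0^B-\varphi_1^B)$$

shows that

$$\sum_{n\in\mathcal N}\|\varphi_0^n-\varphi_1^n\|_q\ge(\gamma/36)^{1/2}\,\varepsilon e^{-(1+\gamma/2)\lambda}.$$

Since $\gamma\ge\varepsilon$, this contradicts (5) under (9). Therefore $|\Delta|\le C\gamma^{-3/2}\sqrt\varepsilon$. □

### 4.5. Estimation with Bounded Gradients

Now let $d=1$, and restrict $D$ and $Q$ to a known interval $[-R,R]$, also in Algorithm 1. Plain averaging has bias of order $\varepsilon R$. Because $\varphi$ is now entire, extrapolation from small frequencies can improve on it.

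**Theorem 3.** *In this bounded class, suppose that $\sigma^2\le\varepsilon R^2$, $\lambda\ge C$ and $2\le T\le e^{\lambda/32}$. Then*

$$\mathrm{Err}_{\rm fix}(T)\le C\Big(\sigma\sqrt\varepsilon+\varepsilon R\min\Big\{1,\frac{\log\lambda}{\log T}\Big\}\Big).$$

**Proof.** Take $R=1$. Every $P$ has variance at most $5\varepsilon$ and mean within $2\varepsilon$ of $\mu$. By Chebyshev's inequality, plain averaging has error $O(\varepsilon+\sqrt{\varepsilon/B})=O(\varepsilon)$. We may therefore assume that $T\ge\lambda^K$ for a large absolute $K$.

Use $\mathcal N=\{B\}$, $q=2$ and $\omega=c_0/\sqrt\lambda$. Consider two models satisfying (5), and let $m_j$ be the mean of $P_j$. For small $c_0$ and $|t|\le\omega$, the variance bound gives

$$\varphi_j(t)=\exp(im_jt+r_j(t)/B),\qquad |r_j(t)|\le1/100.$$

If $B\omega|m_1-m_0|\ge1$, then $\|e^{iB(m_1-m_0)t}-1\|_2^2\ge2-2\sin1$, which contradicts (5). Hence $B\omega|m_1-m_0|<1$.

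It follows that $\varphi_1/\varphi_0=e^{h/B}$ with $|h|\le1.1$. In this range, $|h|\le C|e^h-1|$. Consequently,

$$\|\varphi_1-\varphi_0\|_2\le C\eta/B\le C\varepsilon\eta.$$

Moreover, $|m_1-m_0|\le C\varepsilon$, so both laws have second moment at most $C\varepsilon$ about $m_0$.

Put $k=\lfloor\log T/(8\log\lambda)\rfloor$. Let $p$ be the Taylor polynomial of degree $k-1$ of $\psi=e^{-im_0t}(\varphi_1-\varphi_0)$. For all real $t$,

$$|\psi(t)-p(t)|\le C\varepsilon(2|t|)^k/k!.$$

The Nikolskii and Chebyshev inequalities [21] give $|p(t)|\le(Cs/\omega)^k\|p\|_2$ for $|t|\le s$ and $s\ge\omega$. Choose $s=c_1k$ with $c_1$ small. Since $k\le\lambda$ and $\lambda$ is large, for $|t|\le s$ we obtain

$$|\psi(t)|\le C\varepsilon\Big[(Cs/\omega)^k\eta+\frac{(Cs)^k}{k!}\Big]\le C\varepsilon\big[\lambda^{2k}T^{-1/2}+2^{-k}\big]\le\varepsilon/10.$$

Let $s'=\min\{s,\sqrt\varepsilon/(4\sigma)\}$. For every $|t|\le s'$, Equation (6) now gives

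$$|e^{i\Delta t}-1|\le\frac{2.2\,\varepsilon}{1-\varepsilon}<2.$$

Thus $|\Delta|s'<\pi$, and then $|\Delta|s'\le C\varepsilon$. Therefore $|\Delta|\le C(\varepsilon/k+\sigma\sqrt\varepsilon)$. □

### 4.6. Parameter Update Method

The estimates can be used in the update $w_{j+1}=w_j-\hat\mu_j/L$, with fresh batches in each round.

**Corollary 1.** *Let $f$ have an $L$-Lipschitz gradient, and let $f(w_0)-\inf f\le F$ with $F>0$. At every $w$, suppose that the example gradients follow (1) with clean mean $\nabla f(w)$, where both $D$ and $Q$ may depend on $w$. Run $N=\lceil LF/(\sigma^2\varepsilon)\rceil$ rounds, each under the conditions of Theorem 1 or Theorem 2 with $\delta=1/(3N)$. With probability at least $2/3$,*

$$\frac1N\sum_{j<N}\|\nabla f(w_j)\|^2\le C\gamma^{-3}\sigma^2\varepsilon.$$

**Proof.** Smoothness gives

$$2L\big(f(w_{j+1})-f(w_j)\big)\le-\|\nabla f(w_j)\|^2+\|\hat\mu_j-\nabla f(w_j)\|^2.$$

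Sum over $j$ and take a union bound over the rounds. □

## 5. Lower Bounds

### 5.1. Settings

Each lower bound compares two scalar models, chosen independently of the procedure. Embedding them along one coordinate gives the bound in every dimension.

**Lemma 3.** *Suppose that two models have clean means at distance $\Delta$. Assume that $\chi^2(P_1^{*n}\|P_0^{*n})\le1/(10T)$ for all permitted sizes $n$, or that $\mathrm{TV}(P_1^{*n},P_0^{*n})\le1/(4T)$ for all of them. Then the minimax error is at least $\Delta/2$.*

**Proof.** In the first case, the Hellinger affinity of each batch is at least $1-1/(20T)$, whichever size is chosen. By backward induction, the affinity of the transcripts is at least $0.95$. Their total variation distance is thus at most $\sqrt{1-0.95^2}<1/3$. In the second case, successive coupling bounds this distance by $1/4$. An error radius below $\Delta/2$ would require a distance of at least $1/3$. □

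### 5.2. A Fixed Batch Size

For outliers on a lattice, the clean mean is encoded in the winding number of $\varphi^B$. We bring this curve close to zero and change its winding number with a very small perturbation. The main task is to make the perturbed law a $B$-fold convolution of an admissible law.

**Theorem 4.** *There is an absolute $C$ such that $\mathrm{Err}_{\rm fix}(T)=\infty$ whenever $\lambda\ge C$ and*

$$T\le\lambda^{-C}(1-2\varepsilon)^{-2B}.$$

**Proof.** Let $p\in[\varepsilon/2,\varepsilon]$, to be chosen below. Put $\ell=pB\ge2$ and $\rho=(1-2p)^B$. Let $Z$ give mass $1-p$ to 0 and mass $p/2$ to each of $\pm1$. Then $F=Z^{*B}$ has variance $\ell$ and characteristic function $\hat F=b^B$, where $b(t)=1-p+p\cos t\ge1/5$.

*Step 1: the perturbation.* Define a signed measure on $\mathbb Z$ by

$$G(k)=F(k)\,\frac{1+\rho(-1)^k(k/\sqrt\ell-2)}{1-2\rho^2}.$$

Since $F$ is symmetric and $\hat F(\pi)=\rho$, the mass of $G$ is 1. Furthermore,

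$$\sum_{k:F(k)>0}\frac{(G(k)-F(k))^2}{F(k)}\le\frac{5\rho^2}{(1-2\rho^2)^2}\le6\rho^2. \tag{10}$$

Writing $\tau=t-\pi$, we have

$$(1-2\rho^2)\frac{\hat G(t)}{\hat F(t)}=W(\tau):=1-2u(\tau)+iu(\tau)s(\tau),$$

where

$$u(\tau)=\rho\Big(\frac{b(\tau)}{b(\tau+\pi)}\Big)^B,\qquad s(\tau)=\frac{\sqrt\ell\,\sin\tau}{b(\tau)}.$$

*Step 2: the winding number.* With $x=p(1-\cos\tau)$,

$$-\log u=B\Big[\log\Big(1+\frac{x}{1-2p}\Big)-\log(1-x)\Big]\in[Bx,10Bx]. \tag{11}$$

If $u\notin[1/4,3/4]$, then $|W|\ge1/2$. Otherwise, (11) gives $0.028\le\ell(1-\cos\tau)\le\log4$. In that case $\cos\tau>0$, so $s^2\ge\ell(1-\cos\tau)\ge0.028$. Thus $|W|\ge1/25$ everywhere.

We also have $W(\pm\pi)>0$ and $W(0)=-1$, and $\operatorname{Im}W$ has the sign of $\sin\tau$. Hence $W$ has winding number $-1$. It follows that

$$\hat G(t)=\hat F(t)\,e^{-it}e^{h(t)},\qquad h(t)=\sum_{k\ne0}h_k(e^{ikt}-1), \tag{12}$$

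for a smooth periodic function $h$ with $h(0)=0$. Uniqueness of the continuous logarithm gives $h(-t)=\overline{h(t)}$, so the coefficients $h_k$ are real.

*Step 3: the size of the logarithm.* For $|\tau|\le\pi$,

$$u\le e^{-c\ell\tau^2},\qquad |u'|\le10\ell|\tau|u,\qquad |s|\le5\sqrt\ell\,|\tau|,\qquad |s'|\le15\sqrt\ell.$$

Therefore $|W'|\le C\sqrt\ell\,(1+\ell\tau^2)e^{-c\ell\tau^2}$. Since $h'=W'/W+i$, its $L^1$ norm over a period is at most $C$, and its $L^2$ norm is at most $C\ell^{1/4}$.

For $|k|\le\ell$, use $|h_k|\le C/|k|$. For $|k|>\ell$, use Parseval's identity and the Cauchy–Schwarz inequality. This gives

$$\sum_{k\ne0}|h_k|\le K\log\lambda, \tag{13}$$

where $K$ is absolute and, in particular, independent of $p$.

*Step 4: the two models.* Choose $p=\varepsilon-K\log\lambda/B$. This is at least $\varepsilon/2$ for large $\lambda$. Write $h_k^\pm$ for the positive and negative parts of $h_k$. Let $N_\pm$ be the compound Poisson laws with characteristic functions

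$$\exp\Big(\frac1B\sum_{k\ne0}h_k^\pm(e^{ikt}-1)\Big).$$

Set

$$P_0=Z*N_-,\qquad P_1=\delta_{-1/B}*Z*N_+.$$

By (13), these laws have atoms of mass at least $(1-p)e^{-K\log\lambda/B}\ge1-\varepsilon$ at 0 and $-1/B$, respectively. Thus they have the form (1), with point masses as their clean laws. By (12),

$$P_0^{*B}=F*N_-^{*B},\qquad P_1^{*B}=G*N_-^{*B}.$$

By the Cauchy–Schwarz inequality, convolution with a probability law cannot increase the sum in (10), even if $G$ is signed. Hence

$$\chi^2(P_1^{*B}\|P_0^{*B})\le6\rho^2\le6\lambda^{20K}(1-2\varepsilon)^{2B}.$$

Lemma 3 now applies. Multiplying all examples by a constant preserves this divergence and makes the distance between the clean means arbitrarily large. □

### 5.3. Adaptive Batch Sizes

A batch of size $B+1$ distinguishes the preceding models, since their sums then lie on different lattices. To handle all sizes together, we use outliers whose presence erases the difference between the models exactly. They also provide a background that hides the remaining batches.

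**Theorem 5.** *If $\lambda\ge C$ and $T\le cB^{-14}(1-\varepsilon)^{-2B}$, then $\mathrm{Err}_{\rm var}(T)=\infty$.*

**Proof.** Let $\nu$ be the real signed measure on $\mathbb Z$ with transform $(e^{it}-1)\Pi(Bt)$ on $[-\pi,\pi]$. It has mass zero. Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_k(B^2+k^2)\nu(k)^2\le C/B,\qquad \sum_k|\nu(k)|\le C/B. \tag{14}$$

Define

$$A_0=(1-\varepsilon)(\delta_0+\nu^+),\qquad A_1=(1-\varepsilon)(\delta_1+\nu^-).$$

These measures have a common mass $a\in[1-\varepsilon,\,1-\varepsilon+C/B]$. Their transforms agree on $|t|\le1/B$. For large $\lambda$, we have $1-a\ge\varepsilon/2\ge7/B$.

Let $M$ be the convolution of the following two probability laws on $\mathbb Z$:

$$\frac1{2\pi B}\Big(\frac{\sin(k/2B)}{k/2B}\Big)^2\qquad\text{and}\qquad\frac{c}{1+k^2}.$$

The first has transform $(1-B|t|)_+$ on $[-\pi,\pi]$. Thus $M*A_0=M*A_1$. In addition, $M(k)\ge c/[B(1+k^2)]$.

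Set $P_j=A_j+(1-a)M$. This law has the form (1) with clean law $\delta_j$. In the binomial expansion, all terms containing $M$ cancel, so

$$P_0^{*n}-P_1^{*n}=A_0^{*n}-A_1^{*n}.$$

The transform of $A_j$ has modulus at most $a$. By (14), its derivative has $L^2$ norm at most $C$. Parseval's identity therefore gives

$$\sum_k(1+k^2)\big(P_0^{*n}(k)-P_1^{*n}(k)\big)^2\le Cn^2a^{2n}. \tag{15}$$

Next, (14) and the definition of $M$ give $\mathbb E_{P_0}|X|^{1/4}\le CB^{1/4}$. Let $n\ge B$. By subadditivity and Markov's inequality, a sum of $n-1$ draws has modulus at most $Cn^5$ with probability at least $1/2$. Hence

$$P_0^{*n}(k)\ge(1-a)\big(M*P_0^{*(n-1)}\big)(k)\ge\frac{cn^{-12}}{1+k^2}.$$

Together with (15), this yields $\chi^2(P_1^{*n}\|P_0^{*n})\le Cn^{14}a^{2n}$. The right side is nonincreasing for $n\ge B$, because $B(1-a)\ge7$. It is therefore at most $CB^{14}(1-\varepsilon)^{2B}$ for every permitted size. Apply Lemma 3 and rescale the examples. □

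In Theorems 4 and 5, both laws may be convolved with $N(0,\sigma^2I)$. Thus the conclusions also hold when the clean noise is known to be Gaussian.

### 5.4. Bounded Gradients

The preceding constructions use unbounded outliers. For bounded ones, we match many moments and let the other outliers in the batch smooth out the remaining difference.

**Theorem 6.** *Under the assumptions of Theorem 3,*

$$\mathrm{Err}_{\rm var}(T)\ge c\Big(\sigma\sqrt\varepsilon+\varepsilon R\min\Big\{1,\frac{\log\lambda}{\log T}\Big\}\Big).$$

**Proof.** The example in (3) is supported on $[-R,R]$, which gives the first term. For the second, take $R=1$ and put

$$k=7+\lceil4\log T/\log\lambda\rceil,\qquad \Delta=\frac{\varepsilon}{2k}.$$

For a polynomial $p$ of degree at most $k$, Bernstein's inequality [21] states that $|p'(x)|\le k(1-x^2)^{-1/2}\sup_{[-1,1]}|p|$. Hence the functional $p\mapsto p(\Delta)-p(0)$ has norm at most $\varepsilon$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[-1,1]$ with mass zero and total variation at most $\varepsilon$.

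The measures

$$A_0=(1-\varepsilon)(\delta_0+\nu^+),\qquad A_1=(1-\varepsilon)(\delta_\Delta+\nu^-)$$

have the same first $k$ moments and a common mass $a\in[3/5,1-\varepsilon/2]$. Also, $\int|x|^{k+1}\,d(A_0+A_1)\le2\varepsilon$. Set $P_j=A_j+(1-a)U$, where $U$ is uniform on $[-1,1]$.

Consider a batch of size $n\ge B$, and write $\ell=\varepsilon n$. The number $N$ of draws from $U$ has the same law in both models. By Chernoff's inequality, $N\ge\ell/4$ except with probability $e^{-\ell/16}$. Condition on such an $N$. For large $\lambda$, it is at least $2(k+1)$.

For $r\ge2$, the density of $U^{*r}$ is unimodal with maximum at most $C/\sqrt r$. Its derivative thus has $L^1$ norm at most $C/\sqrt r$. Splitting the $N$ draws into $k+1$ nearly equal groups shows that the density $f$ of $U^{*N}$ satisfies

$$\|f^{(k+1)}\|_{L^1}\le\big(C(k+1)/\ell\big)^{(k+1)/2}.$$

Replace the other draws, one at a time, from $A_0/a$ to $A_1/a$. By Taylor's formula and the matching moments, the total change in $L^1$ is at most

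$$\frac na\cdot\frac{2\varepsilon}{(k+1)!}\,\|f^{(k+1)}\|_{L^1}\le4\ell\,(C/\ell)^{(k+1)/2}\le4\ell^{1-(k+1)/4}\le\frac4{\lambda T}.$$

Therefore

$$\mathrm{TV}(P_0^{*n},P_1^{*n})\le e^{-\lambda/16}+\frac4{\lambda T}\le\frac1{4T}.$$

Lemma 3 gives an error of at least $\varepsilon/(4k)$. □

## 6. Discussions

Theorems 1, 2, 4 and 5, together with (3), give the following summary.

**Corollary 2.** *Let $\sigma>0$, $\varepsilon\to0$, $\lambda\to\infty$ and $\log(Bd)=o(\lambda)$. Suppose that $\log T=(\kappa+o(1))\lambda$ for a fixed $\kappa$. Then the minimax error is eventually as shown in Table 1, with constants depending only on $\kappa$.*

**Table 1.** Minimax error for unrestricted outlier laws.

| Batch sizes | $\kappa<2$ | $2<\kappa<4$ | $\kappa>4$ |
|---|---|---|---|
| Always $B$ | $\infty$ | $\infty$ | $\Theta(\sigma\sqrt\varepsilon)$ |
| Alternating $B$ and $B+1$ | $\infty$ | $\Theta(\sigma\sqrt\varepsilon)$ | $\Theta(\sigma\sqrt\varepsilon)$ |
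| Adaptive, at least $B$ | $\infty$ | $\Theta(\sigma\sqrt\varepsilon)$ | $\Theta(\sigma\sqrt\varepsilon)$ |

- **Fixed batch size.** In this regime, the largest tolerable outlier fraction is asymptotically $\log T/(4B)$. Through the loss (2), this limit applies to HyAdamC and to every other rule based on batch averages. Just below the threshold in $T$, the optimizer sees $e^{(3-o(1))\lambda}$ entirely clean batches and still has no finite guarantee.
- **Variable batch size.** Adding one example to every second batch raises the tolerable fraction to $\log T/(2B)$. Theorem 4 shows that no change to the momentum rule alone can achieve this.
- **Bounded gradients.** Bounding each example makes the error finite. However, in the range of Theorem 6, improving on the bias $\varepsilon R$ by a large factor $k$ requires $(\varepsilon B)^{\Omega(k)}$ batches.
- **Scope.** The results concern independent examples and unweighted averages. The lower bounds do not cover procedures that reweight examples or deliberately reuse them in overlapping batches. The upper bounds do not cover outliers that coordinate within a batch. We have not optimized the polynomial factors, so the thresholds are not numerical predictions for a particular network.

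## 7. Conclusions

We determined when the influence of independent example-level outliers can be limited using only mini-batch averages. For a fixed batch size and large $\varepsilon B$, the threshold is $(1-2\varepsilon)^{-2B}$ batches, up to a factor polynomial in $\varepsilon B$ and $\log d$. In the regime of Corollary 2, two consecutive batch sizes halve its exponent, and no schedule with sizes at least $B$ improves further. It remains open whether a practical algorithm attains these exponents, and how the number of batches needed for dimension-free error depends jointly on $d$ and $\varepsilon B$.
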